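# Tight Size Bounds for Receptive Good-Enough Decomposition Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

Good-enough decomposition contracts allow the agents of a system to be verified one at a time against a specification $\Phi$ in the quantitative logic LTL[$\mathcal F$]. They are complete, but the completeness proof copies the implementation into the contract. We determine how much can be saved for *receptive* contracts, in which only the other agents can falsify an agent's assumption. In the worst case, the smallest satisfiable receptive contract has $2^{2^{\Theta(|\Phi|^2)}}$ states, even with nondeterministic automata. The lower bound uses two agents, six propositions, and averaging as the only quantitative operator. It also holds for implementations. We further show that checking the validity of one fixed contract takes space $2^{\Theta(|\Phi|^2)}$. Finally, we give a bound that is independent of the contract formalism. For certain safety LTL specifications of size $O(k)$, every Büchi automaton that certifies the second agent in isolation has at least $2^{2^k}$ states, provided this agent does not read its partner's outputs. For arbitrary agents we prove a nearly tight trade-off.

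## 1 Introduction

The agents of a multi-agent system (MAS) are often developed separately, although they are judged by their joint behavior. Contracts support this by recording what each agent may expect and what it must deliver. Their benefit depends on their size: a contract as large as the implementation is no easier to write or inspect than the implementation itself.

Dewes and Dimitrova (2025), extending their earlier work (2023), introduced *good-enough decomposition contracts* (GEDCs) for LTL[$\mathcal F$] specifications. Here a system must achieve, on every input, the best value that the input permits. They prove completeness by encoding the agents in the contract. Their check that a given pair is a GEDC takes time doubly exponential in $|\Phi|^2$, where the square comes from the automata construction of Almagor, Boker, and Kupferman (2016).

In this paper, we show how far these results can be improved.

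- **Contract size.** For receptive contracts, encoding an implementation is optimal in the worst case, up to the constant in the top exponent. The exact bound is $2^{2^{\Theta(|\Phi|^2)}}$ (Theorems 1 and 2).
- **Validity.** Checking a fixed contract takes space $2^{\Theta(|\Phi|^2)}$, so the square is again unavoidable (Theorem 3).
- **Other formalisms.** Certifying one agent by a Büchi automaton can require doubly exponentially many states when exponentially many suffice for the whole system. In our example, this can be avoided only by giving the agent many extra behaviors that no execution uses (Theorem 4).

Good-enough synthesis is 2EXPTIME-complete for both LTL and LTL[$\mathcal F$] (Almagor and Kupferman 2020), but this does not distinguish $|\Phi|$ from $|\Phi|^2$ in the exponent. The lower bounds inherited from LTL, such as that of Kupferman and Rosenberg (2010), have the form $2^{2^{\Omega(|\Phi|)}}$. We know of no earlier one with a quadratic exponent. Maier (2003) and Namjoshi and Trefler (2010) study whether assume-guarantee rules are complete, whereas we study the cost of completeness. Finkbeiner and Passing (2021) give a synthesis method that is fast when small certificates exist. Theorem 4 bounds the size of such certificates from below.

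Our main example is a variant of the token language with which Kuperberg and Skrzypczak (2015) separated good-for-games from deterministic co-Büchi automata. We describe it by a very short formula and show that nondeterministic assumptions cannot avoid its memory requirement.

**Example 1.1.** A yard has $N$ bays, each holding one container. In every round the environment either swaps the contents of two bays or inspects the container in one bay. Two drones each announce a bay in every round, and they must always agree. They should eventually follow a single container that is never inspected again.

This is impossible if every container is inspected infinitely often. Otherwise, it suffices to try the containers in cyclic order, moving on after each inspection of the current one. Many other strategies also work, so the drones need a contract to choose the same one. We will see that a receptive contract needs $2^{\Omega(N)}$ states, while the specification has size $O(\sqrt{\log N})$.

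## 2 Preliminaries

**Languages and Automata.** A *safety language* contains every infinite word all of whose prefixes extend to words of the language. NBA stands for nondeterministic Büchi automaton, and $|\mathcal A|$ is the number of states of $\mathcal A$. We use three standard results:

- An NBA with $b$ states has an equivalent deterministic parity automaton with $2^{O(b\log b)}$ states (Piterman 2007).
- Parity games are positionally determined (Emerson and Jutla 1991).
- NBA universality is decidable in polynomial space (Sistla, Vardi, and Wolper 1987).

**The Specification Language LTL[$\mathcal F$].** Formulas are built from propositions, $\mathsf{true}$, $\mathsf{false}$, the operators $\bigcirc$ and $\mathcal U$, and functions over $[0,1]$ from a set $\mathcal F$. A formula $\varphi$ has a value $[\![\varphi,\sigma]\!]\in[0,1]$ on each trace $\sigma$. Functions act pointwise, $\bigcirc$ shifts by one step, and

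$$[\![\varphi\,\mathcal U\,\psi,\sigma]\!]=\max_{i\ge0}\min\Big\{[\![\psi,\sigma[i,\infty)]\!],\ \min_{j<i}[\![\varphi,\sigma[j,\infty)]\!]\Big\}.$$

The operators $\neg,\wedge,\vee$ denote $1-u$, minimum and maximum, and $\Diamond,\Box$ are derived as usual. Our lower bounds use only $\mathcal F_0=\{\neg,\wedge,\vee,\oplus\}$, where $u\oplus v=(u+v)/2$. The $\mathcal F_0$-formulas without $\oplus$ are the LTL formulas. The size $|\varphi|$ is that of the syntax tree.

Almagor, Boker, and Kupferman (2016) show that $\varphi$ takes at most $2^{|\varphi|}$ values. They also show that the traces with value in a given set are accepted by a generalized Büchi automaton with at most $2^{|\varphi|^2}$ states and $|\varphi|$ acceptance sets. This gives an NBA with $2^{O(|\varphi|^2)}$ states. For LTL, $2^{O(|\varphi|)}$ states suffice (Vardi and Wolper 1994).

## 3 Multi-Agent Systems and Decomposition Contracts

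We restate the definitions of Dewes and Dimitrova (2025) in condensed form.

**Systems and Specifications.** The propositions are partitioned into inputs $I$ and outputs $O_1,\dots,O_n$. A MAS $\mathcal S=(M_1,\dots,M_n)$ consists of finite Moore machines. The machine $M_a$ sets $O_a$ according to the inputs and the other agents' outputs at *earlier* steps. Let $\mathcal L(M_a)$ be the set of traces consistent with $M_a$. For each input trace $\sigma_I$, exactly one trace with that input lies in every $\mathcal L(M_a)$. We call it an *execution*.

A *compositional specification* has the form $\Phi=\mathit{comb}(\varphi^1,\dots,\varphi^n,\Psi)$. Here $\mathit{comb}$ is monotone, the local formula $\varphi^a$ mentions only $I\cup O_a$, and for every $v$ the traces on which the shared formula $\Psi$ has value at least $v$ form a safety language. Let $\mathrm{best}(\sigma_I)$ be the largest value of $\Phi$ on a trace with input $\sigma_I$. A MAS *satisfies* $\Phi$ if its execution on every $\sigma_I$ has value $\mathrm{best}(\sigma_I)$.

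**Contracts.** The *decomposition* of a trace is the vector $\mathbf d=(\mathbf d[1],\dots,\mathbf d[n],\mathbf d[s])$ of its values for $\varphi^1,\dots,\varphi^n,\Psi$.

**Definition 1 (GEDC).** A GEDC for $\Phi$ consists of:

- a set of *entries* $(v,H,D)$, where $H$ is a set of input traces and $D$ is a set of decompositions of traces of value $v$;
- for each value $v$ and agent $a$, safety languages $A_a^v$ and $G_a^v$ with $\bigcap_{a'\ne a}G_{a'}^v\subseteq A_a^v$.

Every prefix of a word in $A_a^v$ must extend within $A_a^v$ with any prescribed next output of $a$. The same must hold for $G_a^v$ and the next outputs of the other agents. In addition:

**(W)** For every $\sigma_I$ there are an entry $(v,H,D)$ with $v=\mathrm{best}(\sigma_I)$ and $\sigma_I\in H$, and a *witness trace* in $\bigcap_aA_a^v$ with input $\sigma_I$ and decomposition in $D$.

For agent $a$, a trace $\sigma$ *meets* $\mathbf d$ if $[\![\varphi^a,\sigma]\!]\ge\mathbf d[a]$ and $[\![\Psi,\sigma]\!]\ge\mathbf d[s]$. We call $\mathbf d$ *available* on $\sigma$ if some trace that differs from $\sigma$ only on $O_a$ meets $\mathbf d$.

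**Definition 2 (GEDC Satisfaction).** A MAS satisfies a GEDC if the following hold for every agent $a$, entry $(v,H,D)$, and trace $\sigma\in\mathcal L(M_a)\cap A_a^v$ with input in $H$.

- **(S1)** For every available $\mathbf d\in D$, the trace meets some $\mathbf d'\in D$ that agrees with $\mathbf d$ on the other agents.
- **(S2)** If some $\mathbf d\in D$ is available, then $\sigma\in G_a^v$.
- **(S3)** If none is available, then $\varphi^a$ has the largest value possible on this input.

A GEDC is *satisfiable* if some MAS satisfies it, and *sound* if every such MAS satisfies $\Phi$. Wherever we need soundness, we prove it or assume it explicitly. As in the original framework, the sets $H$, the assumptions, and the complements of the guarantees are given by NBAs. The *size* of the contract is their total number of states.

Assumptions are meant to constrain only the other agents. We make this precise in the spirit of Abadi and Lamport (1993).

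**Definition 3 (Receptiveness).** A GEDC is *receptive* if, for all $a$ and $v$, whenever $w\ell$ is a prefix of a word in $A_a^v$ and the letter $\ell'$ agrees with $\ell$ on the outputs of the agents other than $a$, then $w\ell'$ is also such a prefix.

**Example 3.1.** The benchmark assumption $\Box(\mathsf{task}\to\bigcirc\mathsf{joint}_2)$ of Dewes and Dimitrova (2025) is receptive for agent 1. Definition 1 also admits the assumption $\Box(x\leftrightarrow y)$ for outputs $x,y$ of different agents. This assumption presupposes agreement instead of arranging it, and it is not receptive. Theorem 2 excludes such contracts. Section 5 does not.

## 4 The Size of Quantitative Assume-Guarantee Contracts

We first record the upper bound, which combines known constructions.

**Theorem 1 (Upper Bound).** If some MAS satisfies a compositional specification $\Phi$, then $\Phi$ has a sound, satisfiable, receptive GEDC of size $2^{2^{O(|\Phi|^2)}}$.

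*Proof Sketch.* Synthesize a centralized good-enough strategy by determinization, and encode it in a contract as in the completeness proof. Full proofs for this section are in Appendix A. ∎

For the lower bound, we need formulas of size $O(k)$ that manipulate strings of about $k^2$ bits. Averaging packs $k$ bits into one value, and $k+1$ nested jumps carry $k+1$ such values at once.

Fix $k\ge2$ and put

$$m=k(k+1),\qquad N=2^m,\qquad \kappa=\tfrac12-2^{-k-1}.$$

A trace is *clocked* if proposition $c$ holds exactly at the multiples of $k$, and $c'$ exactly at the multiples of $k+1$. The first condition is expressed by

$$c\wedge\Box\big(c\to\bigcirc(\neg c\wedge\bigcirc(\neg c\wedge\cdots\bigcirc c))\big)$$

with $k-1$ occurrences of $\neg c$, and the second likewise. Let $\mathsf{Clk}$ be their conjunction.

On a clocked trace, $\mathsf{new}:=c\wedge c'$ marks the starts of *rounds* of length $m$. For an LTL formula $\alpha$, let $\alpha^{(i)}\in\{0,1\}^m$ list its truth values in round $i$. With $x$ a further proposition, define

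$$\begin{aligned}
J_\beta\,\theta&:=\bigcirc(\neg\beta\ \mathcal U\ (\beta\wedge\theta)),\\
\mathsf{Round}(\theta)&:=\theta\wedge\bigcirc(\theta\ \mathcal U\ \mathsf{new}),\\
\mathsf{num}_0(\alpha)&:=\mathsf{false},\qquad \mathsf{num}_{j+1}(\alpha):=\alpha\oplus\bigcirc\mathsf{num}_j(\alpha),\\
\mathsf{eq}(\theta,\theta')&:=(\theta\oplus\neg\theta')\wedge(\neg\theta\oplus\theta'),\\
\mathsf{Copy}(\alpha)&:=\mathsf{Round}\big(\neg c\vee\mathsf{eq}(\mathsf{num}_k(\alpha),\,J_c^{\,k+1}\mathsf{num}_k(x))\big),\\
\langle\chi\rangle&:=\big(\mathsf{Clk}\wedge\chi\wedge(\mathsf{true}\oplus\mathsf{false})\big)\vee\big(\mathsf{num}_k(\mathsf{true})\oplus\mathsf{false}\big).
\end{aligned}$$

Since $J_c\theta$ contains $\theta$ only once, $|\mathsf{Copy}(\alpha)|=O(k|\alpha|)$. We say that $\mathsf{Copy}(\alpha)$ *holds* at a position if its value there is at least $\frac12$.

**Lemma 1.**

(a) On a clocked trace, $\mathsf{Copy}(\alpha)$ holds at the start of round $i$ if and only if $x^{(i+1)}=\alpha^{(i)}$.

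(b) Let $\chi$ be built from LTL formulas and $\mathsf{Copy}$ formulas using $\wedge,\vee,\Diamond,\Box$. Then $\langle\chi\rangle$ has value $\frac12$ if the trace is clocked and $\chi$ holds in the Boolean sense, and value $\kappa$ otherwise.

**Example 4.1.** We formalize Example 1.1 with $I=\{c,c',p,q\}$, $O_1=\{x\}$ and $O_2=\{y\}$. The bays are the strings in $\{0,1\}^m$. Round $i$ swaps the contents of $p^{(i)}$ and $q^{(i)}$ if these differ, and inspects $p^{(i)}$ otherwise. With $E_p:=\mathsf{Round}(x\leftrightarrow p)$ and $E_q:=\mathsf{Round}(x\leftrightarrow q)$, let

$$\begin{aligned}
\mathsf{Follow}:={}&(E_p\wedge\neg E_q\wedge\mathsf{Copy}(q))\vee(\neg E_p\wedge E_q\wedge\mathsf{Copy}(p))\\
&\vee(\neg E_p\wedge\neg E_q\wedge\mathsf{Copy}(x)),\\
\varphi_k:={}&\langle\Diamond\Box(\neg\mathsf{new}\vee\mathsf{Follow})\rangle,\\
\Phi_k:={}&\varphi_k\wedge\mathsf{true}\wedge\Box(x\leftrightarrow y).
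\end{aligned}$$

The three conjuncts of $\Phi_k$ are its two local formulas and its shared formula, and $|\Phi_k|=O(k)$.

At the start of round $i$, $\mathsf{Follow}$ says that the container in bay $x^{(i)}$ is not inspected in this round and ends it in bay $x^{(i+1)}$. Call an input *winning* if it is clocked and some container is inspected only finitely often. By Lemma 1, $\mathrm{best}(\sigma_I)$ is $\frac12$ for winning inputs and $\kappa$ for all others.

The next lemma gives a bound of the Kuperberg–Skrzypczak type for nondeterministic automata accepting the complement.

**Lemma 2.** An NBA that accepts a clocked input if and only if it is not winning has at least $2^{N/3}$ states.

*Proof Sketch.* In a smaller automaton, a suitable accepting run repeatedly visits states whose loops act transitively on more than two thirds of the bays. Inserting such loops steers one container away from all inspections. ∎

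**Theorem 2 (Lower Bound).** Some MAS satisfies $\Phi_k$, and each of the following has at least $2^{N/3-O(k^2)}=2^{2^{\Omega(|\Phi_k|^2)}}$ states:

1. every NBA for the assumption $A_2^\kappa$ of a satisfiable receptive GEDC for $\Phi_k$;
2. each agent of every MAS that satisfies $\Phi_k$.

*Proof Sketch.* Agent 2 must match $x$ before seeing it, so a receptive assumption has to determine $x$ from the past inputs. By (W), the resulting strategy is optimal. Hence the inputs on which it obtains only $\kappa$ are exactly the non-winning ones, and Lemma 2 applies. ∎

*Remark.* Part 2 also shows that good-enough synthesis for the single formula $\varphi_k$ needs $2^{2^{\Omega(|\varphi_k|^2)}}$ states, since two copies of a solution satisfy $\Phi_k$. Consequently, the translation of LTL[$\mathcal F_0$] to NBAs cannot be improved to $2^{o(|\varphi|^2)}$ states. Otherwise the construction in Theorem 1 would produce smaller agents.

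## 5 Limits of Compositional Verification

**Checking That a Pair Is a GEDC.** Even a tiny contract can be expensive to validate. Let $P$ be the two-agent candidate contract with the single entry

$$\big(\tfrac12,\ (2^I)^\omega,\ \{(\tfrac12,1,1)\}\big),$$

in which all assumptions and guarantees contain every trace.

**Theorem 3 (Checking Validity).** There are fixed finite sets $I,O_1,O_2$ and an $\varepsilon>0$ with the following property. Given $\Phi=\varphi\wedge\mathsf{true}\wedge\mathsf{true}$ over $\mathcal F_0$, whether $P$ is a GEDC for $\Phi$ is decidable in space $2^{O(|\Phi|^2)}$, but not in space $2^{\varepsilon|\Phi|^2}$.

*Proof Sketch.* Condition (W) asks whether every input admits suitable outputs. Following the approach of Sistla, Vardi, and Wolper (1987) for quantified LTL, the input spells out a computation and the outputs use a counter to locate an error. Lemma 1 provides a counter with $k(k+1)$ bits. Full proofs for this section are in Appendix B. ∎

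**Modular Verification.** Dewes and Dimitrova verify an agent, or a revision of it, by checking that none of its traces is accepted by a certain automaton. We now allow any automaton that can serve this purpose.

**Definition 4 (Local Test).** Let $\mathcal S=(M_1,M_2)$ satisfy $\Phi$. A machine $M$ *passes* an NBA $\mathcal C$ if $\mathcal L(M)\cap\mathcal L(\mathcal C)=\emptyset$. We call $\mathcal C$ a *local test* for $\mathcal S$ if $M_2$ passes it, and $(M_1,M_2')$ satisfies $\Phi$ for every $M_2'$ that passes it.

The test may depend on both agents, and it need only be correct for the given $M_1$.

**Example 5.1.** The inputs are a $k$-bit datum $b$ and markers $\mathsf{inS},\mathsf{inT},\mathsf{end}$. Agent 1 outputs $x$ and a $k$-bit string $o$. Agent 2 outputs $y$. Let $S$ and $T$ be the sets of data marked $\mathsf{inS}$ and $\mathsf{inT}$ before the first $\mathsf{end}$. The step after the first $\mathsf{end}$ is the *decision step*.

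The local formula $\psi_k$ requires all outputs of agent 1 to be false except at the decision step. At that step, it requires $o\in S\cap T$ if $x$ is true, and $b\notin S\cap T$ if $x$ is false. Then

$$\Theta_k:=\psi_k\wedge\mathsf{true}\wedge\Box(x\leftrightarrow y)$$

is a safety LTL specification of size $O(k)$, written out in Appendix B. Its violations are accepted by an NBA with $2^{O(k)}$ states.

Agents that store $S$ and $T$ can make $\Theta_k$ true on every input. Since Moore machines cannot anticipate $b$, every satisfying MAS raises $x$ and $y$ at the decision step exactly when $S\cap T\ne\emptyset$.

For such a MAS, let $r(\mathcal S)$ be the number of inequivalent states in which $M_2$ raises $y$ during executions. Here two states are equivalent if they generate the same traces. In executions, $y$ stays false after the decision step. Thus inequivalence can arise only from reactions to deviations of agent 1, and $r(\mathcal S)=1$ if $M_2$ does not read $O_1$.

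**Theorem 4 (Size of Local Tests).** If $\mathcal S$ satisfies $\Theta_k$, then every local test for $\mathcal S$ has at least $2^{2^k/r(\mathcal S)}$ states. Conversely, for every $r\in\{1,2,4,\dots,2^k\}$, some satisfying MAS with $r(\mathcal S)=r$ has a local test with $2^{O(k+2^k/r)}$ states.

*Proof Sketch.* The test must reject a machine that raises $y$ on disjoint sets, whichever of the $r(\mathcal S)$ continuations it then uses. The corresponding runs jointly certify disjointness, so the standard fooling set applies (Kushilevitz and Nisan 1997). For the converse, agent 2 answers a disagreement by revealing $\log_2r$ bits of a common element. ∎

In particular, an LTL formula whose violations form a local test has size $\Omega(2^k/r(\mathcal S))$. The theorem also applies to contracts that are not receptive.

**Corollary 1.** Suppose a sound GEDC for $\Theta_k$ is satisfied by a MAS in which agent 2 does not read $O_1$. Then it has size $2^{\Omega(2^k)}$.

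## 6 Conclusion

Receptive GEDCs have worst-case size $2^{2^{\Theta(|\Phi|^2)}}$, and validating even a fixed contract takes space $2^{\Theta(|\Phi|^2)}$. For agents that do not read each other's outputs, a doubly exponential cost remains in every formalism that certifies agents by Büchi automata. Our proof of Theorem 2 uses both liveness and good-enough semantics. We leave open whether the square persists when either is removed.

## A Proofs from Section 4

### Proof of Theorem 1

Call a trace *suboptimal* if another trace with the same input has a larger value. An NBA can guess the two values and the other trace's outputs. Hence the suboptimal traces are accepted by an NBA with $2^{O(|\Phi|^2)}$ states.

Determinize this NBA. Consider the parity game in which, at each step, the system chooses all outputs and the environment then chooses the inputs. The given MAS is a strategy that avoids suboptimal traces. By positional determinacy, some Moore machine $M$ from $I$ to $\bigcup_aO_a$ with $2^{2^{O(|\Phi|^2)}}$ states does so too.

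For every $v$, let $G_a^v$ contain the traces on which agent $a$ outputs what $M$ prescribes for the input. Let $A_a^v=\bigcap_{a'\neq a}G_{a'}^v$. These safety languages have the extension properties of Definition 1. The assumptions are receptive because the output of $M$ does not depend on the current input. Each assumption and each complemented guarantee needs at most $|M|+1$ states.

For each decomposition $\mathbf d$ that $M$ attains, add the entry $(\mathit{comb}(\mathbf d),H_{\mathbf d},\{\mathbf d\})$, where $H_{\mathbf d}$ contains the inputs on which $M$ attains it. There are at most $2^{|\Phi|}$ entries. A product of $M$ with the automata for $\varphi^1,\dots,\varphi^n,\Psi$ gives an NBA for $H_{\mathbf d}$ with $|M|\cdot2^{O(|\Phi|^2)}$ states. The traces of $M$ witness (W), so this is a GEDC of the required size.

Let $M_a$ be $M$ with its outputs restricted to $O_a$. Every trace in $\mathcal L(M_a)\cap A_a^v$ is a trace of $M$, so these agents satisfy the contract.

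For soundness, let $(M_1',\dots,M_n')$ satisfy the contract and let $\sigma_I\in H_{\mathbf d}$. Feed $M_a'$ with $\sigma_I$ and with the outputs that $M$ prescribes for the other agents. The resulting trace is in $A_a^v$, and $\mathbf d$ is available on it. By (S2), it is the trace of $M$. This holds for every $a$, so the execution on $\sigma_I$ is the trace of $M$, which is optimal. ∎

### Proof of Lemma 1

(a) On a clocked trace, $J_c\theta$ has the value of $\theta$ at the next position where $c$ holds. Thus, at a multiple $t$ of $k$, the formula $J_c^{k+1}\theta$ has the value of $\theta$ at $t+m$.

By induction, $\mathsf{num}_k(\alpha)$ has value $\sum_{j<k}2^{-j-1}\alpha(t+j)$ at position $t$. This value determines the $k$ bits involved. Moreover, $\mathsf{eq}$ maps values $u,u'$ to $\frac12-\frac12|u-u'|$.

At the start of a round, $\mathsf{Round}(\theta)$ is the minimum of $\theta$ over the round. So $\mathsf{Copy}(\alpha)$ holds there exactly when each of the $k+1$ blocks of $\alpha^{(i)}$ equals the corresponding block of $x^{(i+1)}$.

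(b) Minimum and maximum commute with the test "value at least $\frac12$". Hence $\mathsf{Clk}\wedge\chi$ has value at least $\frac12$ exactly when it holds in the Boolean sense. Its value is a multiple of $2^{-k-1}$, so otherwise it is at most $\kappa$. The claim follows because $\mathsf{true}\oplus\mathsf{false}$ has value $\frac12$ and $\mathsf{num}_k(\mathsf{true})\oplus\mathsf{false}$ has value $\kappa$. ∎

### Proof of Lemma 2

Suppose the NBA has $b<2^{N/3}$ states. We view clocked inputs as sequences of rounds and consider the states at round boundaries. A finite sequence $w$ of rounds induces a permutation $\pi_w$ of the bays, with inspections acting as the identity. For a state $g$, let

$$\Gamma_g=\{\pi_w: w\text{ consists of swaps and labels a path from }g\text{ to }g\}.$$

This set contains the identity and is closed under composition, so it is a subgroup of the symmetric group. Fix a sequence $u$ of swaps such that every permutation is induced by some prefix of $u$.

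**Property 1.** Every path labelled $u^b$ visits a state $g$ such that $\Gamma_g$ has an orbit of size greater than $2N/3$.

*Proof of Property 1.* Two of the $b+1$ states at the boundaries of the copies of $u$ coincide. So some state $g$ on the path has a cycle labelled by a positive power of $u$.

Choose one prefix of $u$ for each permutation. Along the cycle, at least $N!/b$ of these prefixes end in the same state $g'$. Append to each of them one fixed sequence of swaps leading from $g'$ back to $g$. The resulting loops induce distinct permutations, so $|\Gamma_g|\ge N!/b$.

Suppose all orbits have size at most $2N/3$. Then some union of orbits has size $j\in[N/3,2N/3]$: take one orbit of size at least $N/3$ if there is one, and otherwise add orbits until $N/3$ is reached. The group preserves this union, so $|\Gamma_g|\le j!\,(N-j)!$. Therefore

$$b\ge\binom Nj\ge2^{\min(j,N-j)}\ge2^{N/3},$$

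a contradiction. This proves Property 1.

Choose a sequence $u'$ of swaps such that $u^bu'$ induces an $N$-cycle, and let $\iota$ be a round inspecting a fixed bay. The input $(u^bu'\iota)^\omega$ inspects every container infinitely often, so it has an accepting run.

In the $i$-th copy of $u^b$, choose a visit to a state $g_i$ with an orbit $Z_i$ as in Property 1. The segment $w_i$ between the visits to $g_i$ and $g_{i+1}$ contains exactly one inspection. More than $N/3\ge2$ bays of $Z_i$ are mapped into $Z_{i+1}$ by $\pi_{w_i}$. Among these, choose a bay $e_i$ such that the container starting there is not inspected during $w_i$.

At the visit to $g_{i+1}$, insert a loop of swaps that maps $\pi_{w_i}(e_i)$ to $e_{i+1}$. Such a loop exists because both bays lie in $Z_{i+1}$. After all insertions, the run is still accepting and its input is still clocked. However, the container that occupies $e_1$ at the visit to $g_1$ is never inspected again. The automaton therefore accepts a winning input, a contradiction. ∎

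### Proof of Theorem 2

*A satisfying MAS.* Both agents run the same machine. It counts steps modulo $m$, records $p$ and $q$ during the round, and stores the arrangement of the containers and one designated container. In each round it outputs the bay that the designated container occupied at the start of the round. When that container is inspected, the machine designates the next one in a fixed cyclic order.

If the designation changes infinitely often, then every container is inspected infinitely often. So on a winning input it stabilizes, and the value is $\frac12$. On every other input the value is $\kappa$.

*Part 1.* Let $(M_1,M_2)$ satisfy a receptive GEDC for $\Phi_k$. Call a trace *agreeing* if $x=y$ at every position. Every trace of positive value is agreeing.

**Property 2.** Let $v\in\{\kappa,\frac12\}$ and let $\sigma\in A_2^v$ be agreeing. Suppose every finite prefix of its input extends to an input with best value $v$. Then $\sigma\in\mathcal L(M_2)$.

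*Proof of Property 2.* Otherwise, let $t$ be the first position at which the output of $M_2$, reading $\sigma$, differs from $y$ in $\sigma$. Choose an input $\sigma_I'$ with best value $v$ that agrees with the input of $\sigma$ before $t$.

We extend $\sigma[0,t)$ letter by letter to a trace $\sigma'$. The inputs come from $\sigma_I'$, and $y$ is the output of $M_2$. At position $t$, we take $x$ from $\sigma$. At each later position, we take $x$ from any continuation in $A_2^v$ of the prefix built so far. By receptiveness, every new prefix again extends to a word in $A_2^v$. Since $A_2^v$ is a safety language, $\sigma'\in A_2^v\cap\mathcal L(M_2)$. By the choice of $t$, the trace $\sigma'$ is not agreeing.

By (W), there is an entry $(v,H,D)$ with $\sigma_I'\in H$ and $D\ne\emptyset$. Since $v>0$, every $\mathbf d\in D$ has $\mathbf d[s]=1$. Every such $\mathbf d$ is available to agent 2 on $\sigma'$, by setting $y$ equal to $x$. So (S1) requires $\sigma'$ to be agreeing, a contradiction. This proves Property 2.

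Since $M_2$ is a Moore machine, each input $\sigma_I$ has exactly one agreeing trace $\tau(\sigma_I)$ in $\mathcal L(M_2)$. Property 2 has two consequences.

- It applies to the witness trace for $\sigma_I$, with $v=\mathrm{best}(\sigma_I)$. Hence $\tau(\sigma_I)$ is that witness. It has value $v$ and lies in $A_2^v$.
- It applies to every agreeing trace in $A_2^\kappa$, because every finite input extends to one that is not clocked. Hence each such trace equals $\tau$ of its input.

It follows that $\mathrm{best}(\sigma_I)=\kappa$ if and only if $\sigma_I$ is the input of a trace in $A_2^\kappa$ of value $\kappa$.

Let $\mathcal A$ be an NBA for $A_2^\kappa$. Intersect it with the automaton for the traces of value $\kappa$ and project onto $I$. The result has $|\mathcal A|\cdot2^{O(k^2)}$ states and accepts exactly the non-winning inputs. By Lemma 2, $|\mathcal A|\ge2^{N/3-O(k^2)}$.

*Part 2.* If a MAS satisfies $\Phi_k$, then all its executions are agreeing. For either agent $a$, they are therefore exactly the agreeing traces in $\mathcal L(M_a)$. So the non-winning inputs are exactly the inputs of traces in $\mathcal L(M_a)$ of value $\kappa$. Since $\mathcal L(M_a)$ has an NBA with $|M_a|$ states, the same product gives the bound. ∎

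## B Proofs from Section 5

### Proof of Theorem 3

By Definition 1, $P$ is a GEDC for $\Phi$ exactly when $\mathrm{best}(\sigma_I)=\frac12$ for every input. This amounts to a universality test for the inputs that admit value $\frac12$, and an emptiness test for the traces of larger value. Both NBAs have $2^{O(|\Phi|^2)}$ states, which gives the upper bound.

For the lower bound, the space hierarchy theorem provides a language $L$ that is decidable in space $O(2^{k^2})$ on words of length $k$, but not in space $o(2^{k^2})$. Fix a deterministic one-tape machine for $L$ within this space bound that never moves left of its first cell. For large $k$, it uses fewer than $N-1$ cells. Let halting configurations repeat forever.

For a word $w$ of length $k$, write each configuration as $\#$ followed by $N-1$ cells, with the state attached to the scanned cell. Let $W$ be the concatenation of the configurations. For a function $\mathit{next}$ that depends only on the machine,

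$$W[i+N+1]=\mathit{next}(W[i],W[i+1],W[i+2])\qquad(i\ge0).$$

This recurrence and the symbols $W[0],\dots,W[N]$ determine $W$.

Pad the alphabet so that it equals $2^I$, and extend $\mathit{next}$ arbitrarily. Let $O_1=\{c,c',x\}$ and $O_2=\{y\}$. An input trace encodes the sequence $V$ of its letters at positions $0,m,2m,\dots$. Write $[\gamma]$ for "the current input letter is $\gamma$", and $\mathsf{Acc}$ for "it contains the accepting state". Define

$$\begin{aligned}
\mathsf{inc}&:=\neg\big(x\leftrightarrow\bigcirc(x\ \mathcal U\ \mathsf{new})\big),\\
\mathsf{Count}&:=\Box(\neg\mathsf{new}\vee\mathsf{Copy}(\mathsf{inc})),\\
\mathsf{zero}&:=\mathsf{new}\wedge\mathsf{Round}(\neg x).
\end{aligned}$$

The formula $\mathsf{inc}$ flips a bit of $x$ exactly when all later bits of the round are true. Hence $\mathsf{Count}$ says that $x^{(i+1)}=x^{(i)}+1\bmod N$. Under $\mathsf{Count}$, the formula $\mathsf{zero}$ marks every $N$-th round, with an offset that the outputs can choose freely.

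Write $J$ for $J_{\mathsf{new}}$ and put

$$\begin{aligned}
\mathsf{Rest}&:=\big(\neg\mathsf{zero}\wedge(\mathsf{new}\to[\mathit{blank}])\big)\ \mathcal U\ (\mathsf{zero}\wedge[\#]),\\
\mathsf{Init}&:=[\#]\wedge J\big([W[1]]\wedge J(\cdots[W[k]]\wedge J\,\mathsf{Rest})\big),\\
\mathsf{Err}&:=\bigvee_{\gamma_0,\gamma_1,\gamma_2}[\gamma_0]\wedge J[\gamma_1]\wedge JJ[\gamma_2]\wedge J_{\mathsf{zero}}J\neg[\mathit{next}(\gamma_0,\gamma_1,\gamma_2)],\\
\varphi_w&:=\big\langle\mathsf{Count}\wedge\big((\mathsf{zero}\wedge\neg\mathsf{Init})\vee\Diamond(\mathsf{zero}\wedge\mathsf{Err})\vee\Diamond(\mathsf{new}\wedge\mathsf{Acc})\big)\big\rangle.
\end{aligned}$$

Consider a clocked trace on which $\mathsf{Count}$ holds. If round 0 is marked, then $\mathsf{Init}$ says that $V$ and $W$ agree at indices $0,\dots,N$. At a marked round $i$, the formula $\mathsf{Err}$ says that $V$ violates the recurrence at $i$.

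By Lemma 1, an input therefore has best value $\frac12$ if and only if $V\ne W$ or $V$ contains the accepting state. This holds for all inputs if and only if $w\in L$.

The specification $\varphi_w\wedge\mathsf{true}\wedge\mathsf{true}$ is computable in polynomial time and has size at most $Ck$ for a constant $C$. Take $\varepsilon=1/(2C^2)$. An algorithm using space $2^{\varepsilon|\Phi|^2}$ would then decide $L$ in space $O(2^{k^2/2})$, a contradiction. ∎

### The Formula of Example 5.1

We compare a listed datum with a later one in the usual way (see Kupferman and Rosenberg 2010). For $z\in\{b,o\}$ and a marker $\mu$, let

$$\begin{aligned}
\mathsf{At}(\theta)&:=\neg\mathsf{end}\ \mathcal U\ (\mathsf{end}\wedge\bigcirc\theta),\\
\mathsf{In}(\mu,z)&:=\neg\mathsf{end}\ \mathcal U\ \Big(\neg\mathsf{end}\wedge\mu\wedge\bigwedge_{j\le k}(b_j\leftrightarrow\mathsf{At}(z_j))\Big),\\
\mathsf{Both}(z)&:=\mathsf{In}(\mathsf{inS},z)\wedge\mathsf{In}(\mathsf{inT},z),\qquad \mathsf{idle}:=\neg x\wedge\bigwedge_{j\le k}\neg o_j,\\
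\mathsf{Quiet}&:=(\mathsf{idle}\wedge\neg\mathsf{end})\ \mathcal U\ (\mathsf{idle}\wedge\mathsf{end}\wedge\bigcirc\bigcirc\Box\mathsf{idle}),\\
\psi_k&:=\Box(\mathsf{idle}\wedge\neg\mathsf{end})\vee\big(\mathsf{Quiet}\wedge(\mathsf{At}(x)\to\mathsf{Both}(o))\wedge(\mathsf{At}(\neg x)\to\neg\mathsf{Both}(b))\big).
\end{aligned}$$

This formula has size $O(k)$. Every violation is determined either by a forbidden output or at the decision step, so it defines a safety language.

### Proof of Theorem 4

*Lower bound.* Let $\mathcal C$ be a local test, let $r=r(\mathcal S)$, and let $K_1,\dots,K_r$ represent the states counted by $r$.

For $X\subseteq\{0,1\}^k$, fix two finite traces in which all outputs are false. The trace $u_X$ lists $X$ with marker $\mathsf{inS}$. The trace $u_X'$ lists the complement of $X$ with marker $\mathsf{inT}$ and finishes with the letter $\{\mathsf{end}\}$. For all $X$ and $Y$, the word $u_Yu_X'$ is a prefix of an execution of $\mathcal S$, and it has $S\cap T=Y\setminus X$.

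Let $M^{X,j}$ behave like $M_2$, except that it jumps to $K_j$ when the history it has read is exactly that of $u_Xu_X'$. Together with $M_1$, this machine violates $\Theta_k$, since it raises $y$ at a decision step where $x$ is false. Hence $\mathcal C$ accepts one of its traces.

That trace is not in $\mathcal L(M_2)$. It therefore has the form $u_Xu_X'\rho_{X,j}$, where $\rho_{X,j}$ is a trace generated from $K_j$. Fix an accepting run on it, and let $g_j(X)$ be the state reached after $u_X$.

Suppose $|\mathcal C|^r<2^{2^k}$. Then there are distinct $X,Y$ with $g_j(X)=g_j(Y)$ for all $j$. By symmetry, assume $Y\setminus X\ne\emptyset$. After $u_Yu_X'$, the machine $M_2$ raises $y$, so its state is equivalent to some $K_j$. Thus

$$u_Yu_X'\rho_{X,j}\in\mathcal L(M_2).$$

Joining the two runs at $g_j(Y)=g_j(X)$ shows that $\mathcal C$ accepts this trace. This contradicts the fact that $M_2$ passes $\mathcal C$.

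*Upper bound.* Let $r=2^h$. Both agents store $S$ and $T$, and raise their bit at the decision step exactly when $S\cap T\ne\emptyset$. In that case agent 1 also outputs the least common element. If agent 2 raises $y$ while $x$ is false, it outputs the first $h$ bits of that element in the next $h$ steps. All other outputs are false.

This MAS satisfies $\Theta_k$. Two states that raise $y$ at the decision step are equivalent exactly when their $h$ bits coincide, so $r(\mathcal S)=r$.

Let $\mathcal C$ accept a trace in any of the following cases.

1. $y$ is true at a step that is not the decision step and does not come after a decision step with $y\wedge\neg x$.
2. $y$ is false at the decision step and $S\cap T\ne\emptyset$.
3. $y\wedge\neg x$ holds at the decision step, and no element of $S\cap T$ begins with the next $h$ values of $y$.

Case 1 needs $O(1)$ states. Case 2 needs $O(2^k)$ states, by guessing a common element. For case 3, the automaton guesses the $h$ bits and stores only the elements of $S$ and $T$ that begin with them. This takes $O\big((h+1)\,r\,4^{2^k/r}\big)$ states. The total is $2^{O(k+2^k/r)}$, and $M_2$ passes $\mathcal C$.

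Let $M_2'$ pass $\mathcal C$, and consider an execution of $(M_1,M_2')$. It satisfies $\psi_k$, because $M_1$ ignores $y$. If there is a decision step, cases 2 and 3 force $y=x$ there. Case 1 then forces $y$ to be false everywhere else. So the execution satisfies $\Theta_k$. ∎

### Proof of Corollary 1

The local formula of agent 2 is $\mathsf{true}$, and setting $y$ equal to $x$ satisfies the shared formula. Hence every decomposition is available to agent 2 on every trace, and (S3) always holds. For each entry, (S1) is either vacuous or equivalent to $\Box(x\leftrightarrow y)$. Likewise, (S2) is either vacuous or requires membership in $G_2^v$.

The traces that violate the obligations of agent 2 are therefore accepted by an NBA $\mathcal C$ with

$$O\Big(\sum_{(v,H,D)}|\mathcal H|\cdot|\mathcal A_2^v|\cdot(|\overline{\mathcal G}{}_2^v|+1)\Big)$$

states, where $\mathcal H$, $\mathcal A_2^v$ and $\overline{\mathcal G}{}_2^v$ are the automata of the contract. This is at most cubic in the size of the contract.

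Let $(M_1,M_2)$ be the given MAS. Then $M_2$ passes $\mathcal C$. If $M_2'$ passes $\mathcal C$, then $(M_1,M_2')$ satisfies the contract and, by soundness, $\Theta_k$. So $\mathcal C$ is a local test for a MAS with $r(\mathcal S)=1$. Theorem 4 gives $|\mathcal C|\ge2^{2^k}$, and the claim follows. ∎
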